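# Rapid mixing of Bayesian structure learning on connected high-dimensional DAG models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Chang proved that RW-GES, a Metropolis–Hastings sampler on Markov equivalence classes, mixes rapidly when the true Gaussian model is sparse and has large coefficients under every ordering of the variables. We show that their hypotheses force every connected component of the true DAG to have $O(\sqrt{\log p})$ nodes. We then prove rapid mixing of the same sampler on connected networks, from any initial state, without assumptions on other orderings. The first result covers every DAG of bounded degree, expanders included, provided that the edge weights are weak and that paths of length at most three do not cancel. The second allows strong edges under adjacency and orientation faithfulness. It bounds the mixing time through an isoperimetric parameter of the true DAG, which is constant for directed lattices of any dimension. With fixed signal strength and suitably tuned hyperparameters, $O(\log p)$ observations and polynomially many iterations suffice in these cases. The posterior can be multimodal, and the proofs show that all local modes are shallow.

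*Keywords:* characteristic imsets; energy barriers; greedy equivalence search; rapid mixing; restricted faithfulness.

## 1 Introduction

### 1.1 Learning a connected network

Suppose that $n$ observations are drawn from a $p$-variate normal distribution that factorizes according to a sparse directed acyclic graph (DAG). The data identify this DAG only up to Markov equivalence. A Bayesian analysis therefore produces a posterior on equivalence classes, usually explored by Markov chain Monte Carlo (MCMC). The basic computational question is whether a chain making local changes can converge in polynomial time when $p\gg n$.

Zhou and Chang [23] gave a positive answer for their random walk greedy equivalence search (RW-GES) sampler. They require the minimal I-map of the true distribution to be sparse, and to have large coefficients, for each of the $p!$ orderings. The posterior is then unimodal.

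Proposition 1 below shows that these hypotheses describe disjoint unions of very small networks. They exclude long paths, grids and every graph with a giant component. Supplement I of [23] anticipates that local modes appear when the hypotheses fail, and leaves the mixing behavior open. This is the problem we study.

### 1.2 Guarantees for structure learning algorithms

The unimodality approach to Bayesian model selection goes back to Yang, Wainwright and Jordan [22]. For structure learning it rests on Chickering's proof of Meek's conjecture [4], which concerns exact I-maps. Chang and Zhou [2] accommodate multimodality by assuming a warm start. Chang, Cai and Zhou [1] analyze the posterior on orderings under equal error variances. Richer proposals for leaving local modes have been developed and evaluated empirically [7, 14]. The published mixing bounds known to us do not cover large connected DAGs with unknown ordering and an arbitrary start.

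Standard high-dimensional guarantees for score-based methods use a beta-min condition for all orderings [20] or strong faithfulness [13]. Constraint-based methods need less: it suffices to detect dependence across edges and unshielded triples [15, 19]. At the population level, the same restricted condition makes the sparsest permutation correct [16]. Our assumptions are of this local kind.

### 1.3 Overview of the paper

Section 2 gives a mixing bound for targets whose local modes are shallow. Section 3 describes the sampler and determines the scope of the unimodal theory.

The main difficulty is that correlations in a connected network decay with distance. A wrong DAG may omit many weak dependencies and still score well. It is then not an I-map, so Chickering's theorem does not apply. Acyclicity also prevents us from correcting its errors independently. We give two constructions that overcome these obstacles.

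Section 4 treats all DAGs of bounded degree (Theorem 2). We show that, when no single edge addition or deletion gives a substantial gain, moving a suitable true sink improves the score. The proof uses an expansion of partial covariances in walks.

Section 5 treats strong edges (Theorem 3). Here we correct an entire region at once. The gain is proportional to the number of errors in the region, while the loss is confined to its boundary.

Section 6 discusses limitations. Proofs are collected in the supplement.

## 2 Mixing time bounds in the presence of local modes

Let $\Theta$ be a finite set with a symmetric neighborhood relation in which each state has at most $M\ge3$ neighbors. Let $\mathbf P$ be reversible with respect to $\pi>0$, and suppose that neighbors satisfy
$$\pi(\theta)\mathbf P(\theta,\theta')\ge \min\{\pi(\theta),\pi(\theta')\}/M. \tag{1}$$
We write $T_{\rm mix}$ for the time that the lazy chain $(\mathbf P+\mathbf I)/2$ needs, from its worst start, to come within total variation distance $1/4$ of $\pi$.

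**Condition 1.** There exist $\theta^*\in\Theta$, an integer $\ell\ge1$ and $h\ge0$ such that every $\theta\ne\theta^*$ starts a path of neighbors $\theta=\theta_0,\dots,\theta_k$, with $1\le k\le\ell$, satisfying
$$\min_i\pi(\theta_i)\ge e^{-h}\pi(\theta),\qquad \pi(\theta_k)\ge M^{4k}\pi(\theta).$$

**Theorem 1.** *Under Condition 1, $\pi(\theta^*)\ge1-1/M$ and*
$$T_{\rm mix}\le32\,\ell M^\ell e^h\log(4/\pi_{\min}),\qquad \pi_{\min}=\min_\theta\pi(\theta).$$

*Proof.* See Supplement A. ∎

*Remark 1.* The proof combines the weighted paths of [23, Theorem 2] with the classical use of energy barriers [8]. The substance of this paper is the verification of Condition 1.

## 3 The RW-GES sampler

### 3.1 Notation and terminology

All DAGs have node set $[p]$, with $p\ge2$. We write $|G|$ for the number of edges of $G$, $\mathrm{Pa}_j(G)$ for the parents of $j$, and $G[R]$ for the subgraph induced by $R$. The true DAG is $G^*$, its parent sets are $\mathrm{Pa}^*_j$, and its class is $\mathcal E^*$. Distances and walks always refer to the skeleton of $G^*$.

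The rows of the data matrix $X$ are independent $N_p(0,\Sigma)$ vectors, where
$$\Sigma=(I-B^\top)^{-1}\Omega(I-B)^{-1}.$$
Here $\Omega$ is positive diagonal, and $B_{ij}\neq0$ exactly when $i\to j\in G^*$. Define
$$H(T)=\tfrac12\log\det\Sigma_{TT},\quad H(j\mid S)=H(S\cup\{j\})-H(S),\quad I(j;T\mid S)=H(j\mid S)-H(j\mid S\cup T).$$
Up to constants these are Gaussian entropies and mutual informations, so $I\ge0$ and the chain rule holds. A hat means that $\Sigma$ is replaced by $\hat\Sigma=X^\top X/n$.

A walk with endpoints outside $S$ is *open given $S$* if each occurrence of a collider on it lies in $S$ and each occurrence of a non-collider lies outside $S$. Distinct nodes are *linked given $S$* if an open walk of length one or two joins them.

**Definition 1.** A pair $\{i,j\}$ is *faulty* in $G$ if it is of one of the following types.

- *Extra:* it is adjacent in $G$ but not in $G^*$.
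- *Missing:* it is adjacent in $G^*$ but not in $G$.
- *Misoriented:* it is not adjacent in $G$, some path $i-k-j$ lies in both skeletons, and $k$ is a collider on this path in exactly one of the two DAGs.

**Lemma 1.** *If $\{i,j\}$ is missing or misoriented, and $i$ precedes $j$ in a topological ordering of $G$, then $i$ and $j$ are linked given $\mathrm{Pa}_j(G)$.*

*Proof.* See Supplement B.2. ∎

### 3.2 Search space, posterior distribution and proposal

We use the model and sampler of [23]. The state space consists of the equivalence classes having a member with in-degrees at most $d_{\rm in}$ and out-degrees at most $d_{\rm out}$. In terms of the likelihood exponent $\alpha$ and the prior parameters $\kappa,\gamma,c_1,c_2$ of [23], put
$$\beta=\alpha n+\kappa,\qquad \lambda=\log\big(c_1p^{c_2}\sqrt{1+\alpha/\gamma}\big),\qquad \varepsilon=\lambda/\beta.$$
Thus $\beta$ is the effective sample size and $\lambda$ is the penalty per edge. The posterior is
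$$\pi(\mathcal E)\propto e^{-\beta U(G)},\qquad U(G)=\sum_j\hat H(j\mid \mathrm{Pa}_j(G))+\varepsilon|G|,$$
for any $G\in\mathcal E$. We call $U$ the energy.

The neighbors of $\mathcal E$ are the classes of DAGs obtained from a member of $\mathcal E$ by adding an edge, deleting an edge, or exchanging one parent of a node for another. RW-GES proposes a neighbor uniformly and applies the Metropolis–Hastings rule, rejecting proposals outside the state space.

**Lemma 2.** *Every state has at most $M=p^{d_{\rm in}+3}$ neighbors, and RW-GES satisfies (1).*

*Proof.* See Supplement B.2. ∎

### 3.3 The scope of assumptions on all orderings

Let $d^*$ be the largest node degree in any minimal I-map of the true distribution.

**Proposition 1.** *If $N_p(0,\Sigma)$ is faithful to $G^*$, then the largest connected component of $G^*$ has exactly $d^*+1$ nodes.*

*Proof.* See Supplement B.3. ∎

Theorem 6 of [23] assumes $d^*\le d_{\rm in}$ and $d^*d_{\rm in}<d_{\rm out}=O(\log p)$. All components must therefore have $O(\sqrt{\log p})$ nodes. For a connected DAG we have $d^*=p-1$, so canonical paths through minimal I-maps are not available in a sparse search space.

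## 4 Mixing time results for arbitrary sparse DAGs

### 4.1 High-dimensional setup

Rescaling the variables does not change $\pi$, so in this section we take $\Omega=I$. The *weight* of a walk is the product of its edge coefficients, multiplied by $-1$ for each collider. Let $s_k(i,j\mid S)$ be the total weight of the walks of length $k$ from $i$ to $j$ that are open given $S$.

- **(A1)** The maximum degree of $G^*$ is at most $d$, where $d\ge2$ and $d_{\rm in}\ge d$ are constants.
- **(A2)** $\max_{i,j}|B_{ij}|\le b$, where $b$ may depend on $n$.
- **(A3)** There is a constant $a\in(0,1]$ such that $|s_k(i,j\mid S)|\ge ab^k$ whenever $i\ne j$ and the shortest open walk between them given $S$ has length $k\le3$.

*Remark 2.* A shortest open walk of length at most three is a path. If the skeleton has no cycle of length at most six, this path is unique. Assumption (A3) then follows from the ordinary beta-min condition $|B_{ij}|\ge a^{1/3}b$ on the true edges.

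*Remark 3.* Assumption (A3) does not restrict the graph. Color the edges with a bounded number of colors so that edges within distance six have different colors. Give an edge of color $c$ the weight $bu_c$, for a generic vector $u$ with entries in $(1/2,1)$. The quantities $s_k/b^k$ in (A3) belong to a finite list of nonzero polynomials in $u$, depending only on $d$. Hence every DAG satisfying (A1) admits an open set of weights satisfying (A2) and (A3), with $a=a(d)$.

### 4.2 Rapid mixing with weak edges

**Theorem 2.** *Assume (A1)–(A3) and $d_{\rm in},d_{\rm out}\ge2d^4$. There is a constant $C=C(d,d_{\rm in},a)$ with the following property. If*
$$b\le 1/C,\qquad \min\{n,\beta\}\ge Cb^{-6}\log p,\qquad Cb^6\le\varepsilon\le b^4/C,$$
*then, with probability at least $1-1/p$,*
$$\pi(\mathcal E^*)\ge1-1/p\qquad\text{and}\qquad T_{\rm mix}\le\beta e^{C\lambda}.$$

*Proof.* See Supplement C. ∎

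**Corollary 1.** *Assume (A1)–(A3), $d_{\rm in},d_{\rm out}\ge2d^4$, $b\le1/C$ and $n>Cb^{-6}\log p$. Choose the hyperparameters so that $\beta=Cb^{-6}\log p$ and $\lambda=C^2\log p$. Then $T_{\rm mix}\le np^{C^3}$ with probability at least $1-1/p$.*

*Proof.* Here $\varepsilon=Cb^6\le b^4/C$ and $\beta<n$, so Theorem 2 applies. ∎

The exponent depends neither on $b$ nor on the shape of $G^*$. For fixed $b$, the required sample size is $O(\log p)$.

The next example shows that local modes do occur under these hypotheses, and that the exponential dependence on $\lambda$ is necessary.

**Example 1.** Let $G^*$ consist of the path $1\to2\to3\to4$, with weights $b$, and $p-4$ isolated nodes. Let $G$ have the edges $1\to2\leftarrow4$ and $2\to3\leftarrow4$. In the setting of Theorem 2, with probability at least $1-1/p$, the class of $G$ is a strict local mode and $T_{\rm mix}\ge e^{\lambda/4}$. See Supplement C.5.

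## 5 Mixing time results for strong edges

### 5.1 High-dimensional setup

We now replace (A2) and (A3) by the following assumptions, where $\nu>1$ and $\delta>0$ are constants.

- **(A4)** The eigenvalues of $\Sigma$ lie in $[1/\nu,\nu]$.
- **(A5)** $I(i;j\mid S)\ge\delta$ whenever $|S|\le d_{\rm in}$ and $i,j$ are linked given $S$.

Assumption (A5) is a quantitative form of adjacency and orientation faithfulness [15, 19]. It says nothing about nodes at distance three or more.

For $R\subseteq[p]$, let $\partial^+R$ be the set of nodes outside $R$ that have a true parent in $R$. Let $\partial_rR$ be the set of nodes within distance $r$ of both $R$ and $R^c$.

**Definition 2.** The *repair number* $k_r(G^*)$ is the least $k$ such that, for every nonempty $W\subseteq[p]$, some $R\subseteq[p]$ satisfies
$$1\le|W\cap R|\le k,\qquad |\partial^+R|+|W\cap\partial_rR|\le|W\cap R|/r.$$

In the proof, $W$ is the set of nodes at which the current state is wrong, and $R$ is the region to be repaired. The size of $R$ itself is unrestricted. Taking $R=[p]$ shows that $k_r\le p$.

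### 5.2 Rapid mixing and the repair number

**Theorem 3.** *Assume (A1), (A4) and (A5), and fix $\varepsilon_0\in(0,\delta/(4d)]$. There are constants $r$ and $C$, depending only on $d,d_{\rm in},\nu,\delta,\varepsilon_0$, with the following property. If*
$$d_{\rm out}\ge C,\qquad\min\{n,\beta\}\ge C\log p,\qquad\varepsilon_0\le\varepsilon\le\delta/(4d),$$
*then, with probability at least $1-1/p$,*
$$\pi(\mathcal E^*)\ge1-1/p\qquad\text{and}\qquad T_{\rm mix}\le\exp\{C\beta\,k_r(G^*)\}.$$

*Proof.* See Supplement D. ∎

When $\beta\asymp\log p$, the bound is $p^{O(k_r)}$. This holds for constant $\alpha$ if $n\asymp\log p$. For larger $n$ it can be arranged by lowering $\alpha$.

**Proposition 2.** *Assume (A1) and fix $r$.*

1. *Suppose that balls of radius $x\ge1$ have at most $(Ax)^q$ nodes, for constants $A,q$. Suppose also that some $\tau:[p]\to\mathbb R$ satisfies $1\le\tau(j)-\tau(i)\le L$ for every $i\to j\in G^*$. Then $k_r=O\big((L\log 2L)^q\big)$.*
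2. *If the skeleton is planar and directed paths have bounded length, then $k_r=O(1)$.*
3. *If the skeleton has treewidth $w$, then $k_r=O(w+1)$.*

*Proof.* See Supplement E. ∎

*Remark 4.* Part 1 gives polynomial mixing on subgraphs of $\mathbb Z^q$ whose edges point in the positive coordinate directions, although their treewidth can have order $p^{1-1/q}$. It also covers dynamic Bayesian networks on a lattice whose edges have bounded range and bounded positive time lag.

If a lattice is instead oriented by a uniformly random ordering, a directed path with $L$ edges exists with probability at most $pd^L/(L+1)!$. Taking $\tau(j)$ to be the length of the longest directed path ending at $j$ then gives $L\le\log p$ with high probability, and hence quasi-polynomial mixing.

*Remark 5.* Comparisons of volume with boundary are familiar from spin systems [6] and from geometric local search [12]. To use one here, we must preserve acyclicity and handle errors whose correction reverses arbitrarily many edges. Characteristic imsets [10, 18] allow us to do so; see Lemma D2.

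## 6 Discussion

The paths that we construct depend on the hyperparameters only through $\varepsilon$. Consequently, a greedy search that examines all classes within $\ell$ moves returns $\mathcal E^*$ from every start. One can take $\ell=3d^8$ in Theorem 2 and $\ell=O(k_r)$ in Theorem 3. The data enter the proofs only through an entrywise bound on $\hat\Sigma-\Sigma$, so both theorems extend to sub-Gaussian observations with covariance $\Sigma$.

The results have several limitations. Unlike [23], we require constant degrees and a two-sided restriction on $\lambda/\beta$. The polynomial exponents are large. Our assumptions also make the posterior concentrate, so diffuse posteriors are not covered. Finally, we obtain no polynomial bound for strong edges on graphs with large repair number.

# Supplementary material

## A Proof of Theorem 1

We may take the paths in Condition 1 to be simple. Let $g(\theta)$ be the endpoint of the path from $\theta\ne\theta^*$. Since $\pi$ increases strictly under $g$, iterating $g$ leads to $\theta^*$.

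At most $M^k$ states are joined to a given state $z$ by a path of length $k$. Thus, for $x\in\{1/2,1\}$,
$$\sum_{\theta:\,g(\theta)=z}\Big(\frac{\pi(\theta)}{\pi(z)}\Big)^x\le\sum_{k\ge1}M^{(1-4x)k}=\frac1{M^{4x-1}-1}. \tag{A.1}$$
Iterating with $x=1$ gives $1-\pi(\theta^*)\le1/(M^3-2)\le1/M$.

Let $\mathcal O(\theta)=\{\theta,g(\theta),\dots\}\setminus\{\theta^*\}$ and $w(\theta,z)=\sqrt{\pi(\theta)/\pi(z)}$. Geometric growth of $\pi$ along an orbit, and (A.1) with $x=1/2$, give respectively
$$\sum_{z\in\mathcal O(\theta)}w(\theta,z)\le2,\qquad\sum_{\theta:\,z\in\mathcal O(\theta)}w(\theta,z)\le2.$$
For a function $f$, put $\Delta(z)=f(z)-f(g(z))$. By Cauchy–Schwarz,
$$\mathrm{Var}_\pi f\le\sum_\theta\pi(\theta)\Big(\sum_{z\in\mathcal O(\theta)}\Delta(z)\Big)^2\le2\sum_\theta\sum_{z\in\mathcal O(\theta)}\frac{\pi(\theta)\Delta(z)^2}{w(\theta,z)}\le4\sum_{z\ne\theta^*}\pi(z)\Delta(z)^2.$$

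Let $Q(x,y)=\pi(x)\mathbf P(x,y)/2$. The Dirichlet form of the lazy chain is $\mathcal D(f)=\frac12\sum_{x\ne y}Q(x,y)(f(x)-f(y))^2$. Every step $(x,y)$ of the path from $z$ satisfies $\pi(z)\le2Me^hQ(x,y)$, and each ordered pair occurs on at most $2M^{\ell-1}$ paths. Cauchy–Schwarz along each path therefore yields
$$\mathrm{Var}_\pi f\le32\,\ell M^\ell e^h\,\mathcal D(f).$$
The theorem follows from the bound $T_{\rm mix}\le\mathrm{Gap}^{-1}\log(4/\pi_{\min})$ for lazy reversible chains [9, Theorem 12.4]. ∎

## B Preliminaries and proofs for Section 3

### B.1 Standard facts

Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [21]. In particular, $G\in\mathcal E^*$ if and only if $G$ has no faulty pair. An edge $i\to j$ is *covered* if $\mathrm{Pa}_j=\mathrm{Pa}_i\cup\{i\}$. Reversing a covered edge gives an equivalent DAG [3].

The characteristic imset of $G$ is the $\{0,1\}$-valued function
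$$c_G(T)=\sum_{j\in T}\mathbf 1\{T\setminus\{j\}\subseteq\mathrm{Pa}_j(G)\},\qquad \emptyset\neq T\subseteq[p]. \tag{B.1}$$
Two DAGs are equivalent if and only if their characteristic imsets agree [18]. The value $c_G(T)$ depends only on $G[T]$.

If $\max_j\Sigma_{jj}\le\nu$ and $0<\zeta\le\nu$, Bernstein's inequality gives, for a universal $c>0$,
$$\mathbb P\Big(\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|>\zeta\Big)\le2p^2e^{-cn\zeta^2/\nu^2}. \tag{B.2}$$

On the events used below, $\varepsilon$ and all terms $\hat H(j\mid S)$ with $|S|\le d_{\rm in}$ are bounded by constants. There are at most $p^{d_{\rm in}p}$ states, and $\beta\ge\log p$. Hence
$$\log(4/\pi_{\min})=O(p\beta). \tag{B.3}$$

### B.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A missing pair is joined by a true edge, which is an open walk. For a misoriented pair, take $k$ as in Definition 1. Since $i$ precedes $j$, the node $k$ is a collider in $G$ exactly when $k\notin\mathrm{Pa}_j(G)$. It is therefore a collider in $G^*$ exactly when $k\in\mathrm{Pa}_j(G)$. So $i-k-j$ is open. ∎

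*Proof of Lemma 2.* The maximum in-degree of $G$ equals $\max\{|T|:c_G(T)=1\}-1$. It is thus at most $d_{\rm in}$ for every member of a state $\mathcal E$. By (B.1), a neighbor is determined by $\mathcal E$, the modified node, its old parent set and the modification. The last three have at most $p$, $p^{d_{\rm in}}$ and $p^2$ possibilities.

If two neighboring states have $N$ and $N'$ neighbors, then $\pi(\mathcal E)\mathbf P(\mathcal E,\mathcal E')=\min\{\pi(\mathcal E)/N,\pi(\mathcal E')/N'\}$. This gives (1). ∎

### B.3 Proof of Proposition 1

Distinct components are independent, so no minimal I-map has an edge between them. For the converse, fix a node $v$. We construct an ordering in which $v$ is a parent of all other nodes in its component.

Join $i$ and $j$ in the *covariance graph* if $\Sigma_{ij}\ne0$. By faithfulness, the component of $v$ is connected in this graph. Let $A\ni v$ be any set of at least two nodes that induces a connected covariance graph, and put $K=(\Sigma_{AA})^{-1}$. Some $u\ne v$ has $K_{uv}\ne0$. Choose such a $u$ farthest from $v$ in the covariance graph on $A$.

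We claim that $A\setminus\{u\}$ is still connected. Otherwise it has a component $T$ not containing $v$, and $\Sigma_{AA}K=I$ gives
$$\Sigma_{TT}K_{Tv}+\Sigma_{Tu}K_{uv}=0.$$
Since $\Sigma_{Tu}\ne0$, we get $K_{Tv}\ne0$. But every node of $T$ is farther from $v$ than $u$ is, a contradiction.

Place $u$ last among the nodes of $A$. As $K_{uv}\ne0$, the minimal I-map contains $v\to u$. Start with the whole component as $A$ and repeat on $A\setminus\{u\}$. ∎

## C Proofs for Section 4

Constants in $O(\cdot)$ depend only on $d$ and $d_{\rm in}$. Fix a sufficiently small $\xi=\xi(d,d_{\rm in},a)\le1/(4d)$. For large $C$ we have $b\le\xi$, and by (B.2), with probability at least $1-1/p$,
$$\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\xi b^3.$$
We work on this event.

### C.1 Expansion in walks

**Lemma C1.** *Let $S,T$ be disjoint sets of size at most $d_{\rm in}$ that do not contain $j$.*

1. *If $i$ and $j$ are linked given $S$, then $\hat I(j;i\mid S)\ge a^2b^4/4$.*
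2. *If no node of $T$ is linked to $j$ given $S$, then*
$$\hat I(j;T\mid S)=\tfrac12\sum_{x\in T}s_3(j,x\mid S)^2+O(\xi b^6)\le C_1b^6,$$
*where $C_1=C_1(d,d_{\rm in})\ge1$.*

*Proof.* Put $A=S^c$ and
$$K=(I-B_{AA}^\top)^{-1}(I-B_{AA})^{-1},\qquad J=B_{AS}B_{AS}^\top.$$
Then $(\Sigma^{-1})_{AA}=K^{-1}+J$. Since $\|B\|_{\rm op}\le db\le1/4$, the conditional covariance matrix given $S$ is
$$(K^{-1}+J)^{-1}=\sum_{m\ge0}(-KJ)^mK.$$
The entries of $K$ sum the weights of collider-free walks in $A$, and those of $-J$ sum the weights of walks $x\to s\leftarrow y$ with $s\in S$. Each open walk splits uniquely at its colliders into such pieces. Hence
$$\Sigma_{ij\mid S}=\sum_{k\ge0}s_k(i,j\mid S).$$
The rearrangement is valid because the absolute weights of the walks of length $k$ from $i$ sum to at most $(db)^k$.

Schur complements of bounded dimension are Lipschitz near the identity. Therefore
$$\hat\Sigma_{ij\mid S}=\mathbf 1\{i=j\}+\sum_{k=1}^3s_k(i,j\mid S)+O(\xi b^3).$$
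Substitute this in
$$\hat I(j;T\mid S)=-\tfrac12\log\Big(1-\hat\Sigma_{jT\mid S}\hat\Sigma_{TT\mid S}^{-1}\hat\Sigma_{Tj\mid S}\big/\hat\Sigma_{jj\mid S}\Big),$$
noting that $\hat\Sigma_{TT\mid S}=I+O(b)$ and $\hat\Sigma_{jj\mid S}=1+O(b)$. In part 1, (A3) gives $|\hat\Sigma_{ij\mid S}|\ge ab^k-O(b^{k+1})$ for some $k\le2$. In part 2, $s_1=s_2=0$. Both claims follow for small $\xi$. ∎

### C.2 Single-edge improvements

Take $C$ large enough that
$$(4d^2+2)C_1b^6\le\varepsilon\le a^2b^4/8.$$
Fix a state $\mathcal E\ne\mathcal E^*$. Our goal is a short path from $\mathcal E$ that lowers $U$ by at least $a^2b^6/4$.

Consider first a member satisfying the degree constraints. If one of its edges joins nodes at distance greater than two, deleting that edge lowers $U$ by at least $\varepsilon/2$, by Lemma C1.

Otherwise every member has degree at most $d^2$, so any single addition or deletion stays in the state space. By Lemma C1, one such move lowers $U$ by at least $\varepsilon/2$ unless every $G\in\mathcal E$ has the following properties.

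- **(P1)** Each $i\in\mathrm{Pa}_j(G)$ is linked to $j$ given $\mathrm{Pa}_j(G)\setminus\{i\}$.
- **(P2)** No non-descendant of $j$ outside $\mathrm{Pa}_j(G)$ is linked to $j$ given $\mathrm{Pa}_j(G)$.

Assume both from now on. By Lemma 1, no member has a missing or misoriented pair.

### C.3 Moving a true sink

Label the nodes so that $1,\dots,p$ is a topological ordering of $G^*$. Say that $G$ is *settled after $v$* if $\mathrm{Pa}_j(G)=\mathrm{Pa}_j^*$ for $j>v$ and $\mathrm{Pa}_j(G)\subseteq[v]$ for $j\le v$. Every DAG is settled after $p$, and only $G^*$ is settled after $1$.

Choose $G\in\mathcal E$ settled after $v$, with $v\ge2$ as small as possible. Fix a topological ordering $\prec$ of $G$ that lists $[v]$ first. Let $t_1\prec\dots\prec t_m$ be the children of $v$ in $G[[v]]$, so that $m\le d^2$. Put
$$P_i=\mathrm{Pa}_v(G)\cup\{t_1,\dots,t_i\},\qquad Q_i=\mathrm{Pa}_{t_i}(G)\setminus\{v\},$$
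$$D_i=Q_i\setminus P_{i-1},\qquad F_i=P_{i-1}\setminus Q_i.$$
The set $P_m$ consists of all neighbors of $v$ in $G[[v]]$, so it contains $\mathrm{Pa}_v^*$. Let $Z=P_m\setminus\mathrm{Pa}_v^*$.

Define $G'$ by giving $v$ the parent set $\mathrm{Pa}_v^*$ and each $t_i$ the parent set $Q_i$. This DAG is settled after $v-1$, so $G'\notin\mathcal E$.

**Lemma C2.** $U(G)-U(G')\ge a^2b^6/4$.

*Proof.* By the chain rule,
$$U(G)-U(G')=\varepsilon|Z|-\hat I(v;Z\mid\mathrm{Pa}_v^*)+\sum_{i=1}^m\big\{\hat I(v;t_i\mid P_{i-1})-\hat I(v;t_i\mid Q_i)\big\}.$$
Writing $E_i=\hat I(v;t_i\mid P_{i-1}\cup Q_i)$, it also gives
$$\hat I(v;t_i\mid P_{i-1})=E_i+\hat I(v;D_i\mid P_{i-1})-\hat I(v;D_i\mid P_i),$$
$$\hat I(v;t_i\mid Q_i)\le E_i+\hat I(t_i;F_i\mid Q_i).$$
Consequently,
$$\begin{aligned}U(G)-U(G')\ge{}&\varepsilon|Z|-\hat I(v;Z\mid\mathrm{Pa}_v^*)\\&+\sum_{i=1}^m\big\{\hat I(v;D_i\mid P_{i-1})-\hat I(v;D_i\mid P_i)-\hat I(t_i;F_i\mid Q_i)\big\}.\end{aligned}\tag{C.1}$$

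We record two graphical facts.

(a) *Given $S\subseteq[v-1]$, an open walk from $v$ to a node of $[v-1]$ first steps to a node of $\mathrm{Pa}_v^*\setminus S$.* Indeed, a walk that first steps to a true child has its first collider at a node larger than $v$, hence outside $S$. A first step to a true parent reaches a non-collider or the endpoint, which must lie outside $S$.

(b) *If $x\in D_i$, $k\ge i$ and $t_k\in\mathrm{Pa}_v^*$, then $x$ and $t_k$ are not adjacent in $G^*$.* Since $x\prec t_i$ and $x\notin P_{i-1}$, we have $x\notin P_m$. So $x$ is not adjacent to $v$ in $G$, nor therefore in $G^*$. If $x$ and $t_k$ were true neighbors, $G$ would contain $x\to t_k\leftarrow v$ while $G^*$ contains $t_k\to v$. The pair $\{x,v\}$ would be misoriented.

By (a), no node of $Z$ is linked to $v$ given $\mathrm{Pa}_v^*$. By (a) and (b), no node of $D_i$ is linked to $v$ given $P_l$, for any $l\ge i-1$. By (P2), no node of $F_i$ is linked to $t_i$ given $Q_i\cup\{v\}$. The last statement remains true given $Q_i$, because $v$ is a collider on any walk $x-v-t_i$ with $x<v$.

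Lemma C1(2) thus applies to every information term in (C.1).

*Case 1: $Z\ne\emptyset$.* The right side of (C.1) is at least $\varepsilon-(2d^2+1)C_1b^6\ge\varepsilon/2$, which suffices.

*Case 2: $Z=\emptyset$.* Now $P_m=\mathrm{Pa}_v^*$. For $y\in P_{i-1}$, the path $y-v-t_i$ has a collider in $G^*$ but not in $G$. Since no pair is misoriented, $y$ and $t_i$ are adjacent in $G$, and so $y\in Q_i$. Hence all $F_i$ are empty.

Some $D_i$ is nonempty. Otherwise $Q_i=P_{i-1}$ for all $i$, and successive covered reversals of $v\to t_1,\dots,v\to t_m$ would turn $G$ into $G'\notin\mathcal E$.

Fix $x\in\bigcup_iD_i$, and let $i=i(x)$ be the first index with $x\in D_i$. For $k\ge i$, the sets $\mathrm{Pa}_{t_k}(G)\setminus\{x\}$ and $P_{k-1}$ differ only in $v$ and in nodes of $D_k$. The node $v$ is not a true neighbor of $x$. By (b), no node of $D_k$ is a true neighbor of $t_k$. The two sets therefore open the same walks of length at most two between $x$ and $t_k$. Properties (P1) and (P2) give
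$$x\text{ is linked to }t_k\text{ given }P_{k-1}\iff x\in D_k\qquad(k\ge i). \tag{C.2}$$

For $l\ge i-1$, put $u_l(x)=s_3(v,x\mid P_l)$. By (a),
$$u_l(x)=\sum_{k>l}B_{t_kv}\,s_2(t_k,x\mid P_l)=\sum_{k>l}B_{t_kv}\,s_2(t_k,x\mid P_{k-1}).$$
The second equality holds because, by (b), none of $t_i,\dots,t_m$ is a true neighbor of $x$. Thus $u_m(x)=0$. By (C.2), also $u_{k-1}(x)=u_k(x)$ whenever $k\ge i$ and $x\notin D_k$.

Moreover, (C.2) and (b) provide an open walk of length two from $t_i$ to $x$ given $P_{i-1}$. It extends to an open walk of length three from $v$ to $x$, and we have seen that no shorter one exists. Assumption (A3) gives $|u_{i-1}(x)|\ge ab^3$.

The sum in (C.1) now telescopes:
$$\begin{aligned}U(G)-U(G')&\ge\tfrac12\sum_x\sum_{k:\,x\in D_k}\{u_{k-1}(x)^2-u_k(x)^2\}-O(\xi b^6)\\&=\tfrac12\sum_xu_{i(x)-1}(x)^2-O(\xi b^6).\end{aligned}$$
This is at least $a^2b^6/4$ when $\xi$ is small. ∎

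### C.4 Proof of Theorem 2

We connect $G$ to $G'$ using Shachter's arc reversal operation [17]. For $i=1,\dots,m$, do the following in the current graph.

1. Move $v$ to the position immediately before $t_i$. The ordering remains topological.
2. Add edges one at a time until $v$ has all the other parents of $t_i$, and $t_i$ has all the parents of $v$. These edges respect the ordering.
3. Reverse the now covered edge $v\to t_i$, exchanging the two nodes in the ordering. The class does not change.

The resulting DAG contains $G'$. Delete its surplus edges one at a time.

All added edges lie in the ball of radius four about $v$, which has at most $d^4+1$ nodes. Degrees therefore stay at most $d^2+d^4\le2d^4$, so the path remains in the state space. There are at most $d^8$ additions. Since $|G|-|G'|=|Z|\le d^2$, there are at most $2d^8$ deletions.

Adding an edge raises $U$ by at most $\varepsilon$. During the additions we thus have $U\le U(G)+d^8\varepsilon$. During the deletions the graph contains $G'$, so $U\le U(G')+2d^8\varepsilon$.

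Together with Section C.2 and Lemma C2, this verifies Condition 1 with
$$\ell=3d^8,\qquad h=2d^8\lambda,$$
provided that $\beta a^2b^6/4\ge4\ell\log M$. This inequality holds for large $C$. Theorem 1 and (B.3) give $\pi(\mathcal E^*)\ge1-1/p$ and $T_{\rm mix}\le\beta p^{O(1)}e^{2d^8\lambda}$. Since $\lambda\ge C^2\log p$, the theorem follows. ∎

### C.5 Proof of Example 1

Here $a=1$, and $G$ is the only member of its class. Any permitted addition involves an isolated node, joins $1$ and $4$, or is $1\to3$. In each case the new parent is not linked to its child given the old parents, so the sum of the entropy terms falls by at most $C_1b^6$.

Each existing edge joins linked nodes, even after a permitted addition at the same child. This is clear for true adjacencies. For $4\to2$, the walk $2\to3\to4$ stays open because $3$ cannot become a parent of $2$. By Lemma C1, every addition, deletion or exchange therefore raises $U$ by at least $\varepsilon/2$.

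The chain leaves this class with probability at most $Me^{-\lambda/2}$ per step, and the class has posterior mass at most $1/p\le1/4$. Hence $T_{\rm mix}\ge e^{\lambda/2}/(2M)\ge e^{\lambda/4}$ for large $C$. ∎

## D Proof of Theorem 3

We work on the event $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\zeta$. The small constant $\zeta$ and the large constant $r$ will be chosen in Step 4 below. Constants in $O(\cdot)$ depend only on $d,d_{\rm in},\nu,\delta,\varepsilon_0$, and not on $r$ or $\zeta$.

We repeatedly use that $\log\det$ is bounded and Lipschitz on symmetric matrices of dimension at most $d_{\rm in}+2$ with eigenvalues in $[1/(2\nu),2\nu]$.

### D.1 Auxiliary lemmas

Let $\Sigma^R=((\Sigma^{-1})_{RR})^{-1}$ be the covariance of the variables in $R$ given all the others. Its eigenvalues lie in $[1/\nu,\nu]$. Define $H^R$ and $I^R$ from $\Sigma^R$. The first lemma is a standard decay estimate for inverses of sparse matrices; compare [5].

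**Lemma D1.** *Let $\rho=1-\nu^{-2}$. Then $|\Sigma_{ij}|\le\nu\rho^{\mathrm{dist}(i,j)/2}$. For $i,j\in R$, we also have $|\Sigma_{ij}-\Sigma^R_{ij}|\le2\nu\rho^{\mathrm{dist}(i,R^c)/2}$.*

*Proof.* The matrix $K=I-\Sigma^{-1}/\nu$ has norm at most $\rho$ and vanishes on pairs at distance greater than two. We have
$$\Sigma=\nu^{-1}\sum_{k\ge0}K^k,\qquad\Sigma^R=\nu^{-1}\sum_{k\ge0}(K_{RR})^k.$$
The $(i,j)$ entry of $K^k$ vanishes if $2k<\mathrm{dist}(i,j)$. It agrees with that of $(K_{RR})^k$ if $2k<\mathrm{dist}(i,R^c)$. Sum the geometric tails. ∎

For a DAG $G$, let $G^R$ have parent sets $\mathrm{Pa}_j^*$ for $j\in R$ and $\mathrm{Pa}_j(G)\setminus R$ for $j\notin R$. No edge leaves $R$, so $G^R$ is acyclic.

**Lemma D2.** *For some function $\eta$ with $\sum_T|\eta(T)|\le2^d|\partial^+R|$,*
$$c_G(T)-c_{G^R}(T)=\{c_G(T)-c_{G^*}(T)\}\mathbf 1\{T\cap R\ne\emptyset\}+\eta(T).$$

*Proof.* If $T\cap R=\emptyset$, then $c_{G^R}(T)=c_G(T)$. If $T$ meets $R$, only the terms with $j\in R$ contribute to $c_{G^R}(T)$ in (B.1), and they equal the corresponding terms for $G^*$. In this case
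$$\eta(T)=\sum_{j\in T\setminus R}\mathbf 1\{T\setminus\{j\}\subseteq\mathrm{Pa}_j^*\}.$$
A contributing $j$ belongs to $\partial^+R$ and contributes to at most $2^d$ sets $T$. ∎

### D.2 Construction of the paths

Fix a state $\mathcal E\neq\mathcal E^*$ and a member $G$ satisfying the degree constraints.

**Step 1: removing long edges.** Suppose that $i\to j\in G$ and $\mathrm{dist}(i,j)>r_0:=d_{\rm in}r_1$, where $r_1$ is a positive integer. The set $\mathrm{Pa}_j(G)\cup\{j\}$ has at most $d_{\rm in}+1$ nodes. It therefore splits into two parts at distance greater than $r_1$, one containing $i$ and the other $j$.

Setting the covariances between the parts to zero preserves the eigenvalue bounds and makes $i,j$ conditionally independent. By Lemma D1,
$$\hat I(j;i\mid\mathrm{Pa}_j(G)\setminus\{i\})=O(\rho^{r_1/2}+\zeta).$$
Fix $r_1$ so that this is at most $\varepsilon_0/2$ for all small $\zeta$. Deleting the edge then lowers $U$ by at least $\varepsilon_0/2$, and we use this one-step path.

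We may now assume that all edges of $G$ join nodes within distance $r_0$. Then $G$, $G^*$ and every $G^R$ have degree at most $d^{r_0}$. Taking $C\ge d^{r_0}$ ensures that they and their subgraphs satisfy the degree constraints.

**Step 2: localizing the energy difference.** Let $W\neq\emptyset$ be the set of nodes belonging to faulty pairs of $G$. Take $r\ge4r_0$, choose $R$ by Definition 2, and put
$$m=|W\cap R|\le k_r,\qquad m'=|\partial^+R|+|W\cap\partial_rR|\le m/r,\qquad\xi=\zeta+\rho^{r/4}.$$
Call a node *deep* if its distance from $R^c$ exceeds $r$. A node of $W$ within distance $r$ of $R$ is either deep or in $W\cap\partial_rR$.

Möbius inversion and (B.1) give $U(G)=\sum_Tc_G(T)\hat\mu(T)$, where $|T|\le d_{\rm in}+1$ and
$$\hat\mu(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\hat H(T')+\varepsilon\mathbf 1\{|T|=2\}.$$
Define $\mu^R$ in the same way from $H^R$. For a DAG $F$ on $R$, set
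$$U^R(F)=\sum_{j\in R}H^R(j\mid\mathrm{Pa}_j(F))+\varepsilon|F|=\sum_{T\subseteq R}c_F(T)\mu^R(T).$$
On sets of size at most $d_{\rm in}+1$, both $\hat\mu$ and $\mu^R$ are $O(1)$.

Let $\mathcal T=\{T:c_G(T)\ne c_{G^*}(T)\}$. Each $T\in\mathcal T$ has diameter at most $2r_0$, and each node lies in $O(1)$ such sets. Each $T\in\mathcal T$ also meets $W$, since otherwise $G[T]$ and $G^*[T]$ would be equivalent.

The sets in $\mathcal T$ that meet $R$ are consequently of two kinds. There are $O(m)$ sets containing a deep node of $W$. They lie at distance greater than $r/2$ from $R^c$, so $|\hat\mu(T)-\mu^R(T)|=O(\xi)$ by Lemma D1. The remaining sets meet $W\cap\partial_rR$, and there are $O(m')$ of them. Lemma D2 yields
$$U(G)-U(G^R)\ge U^R(G[R])-U^R(G^*[R])-O(\xi m+m') \tag{D.1}$$
and
$$|\{T:c_G(T)\ne c_{G^R}(T)\}|=O(m). \tag{D.2}$$

**Step 3: the fit inside the region.** Fix a topological ordering $\prec$ of $G$. Let $J$ be the set of deep nodes that are the later member of a missing or misoriented pair. Write $S_j=\mathrm{Pa}_j(G)\cap R$. The chain rule gives
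$$\sum_{j\in R}H^R(j\mid S_j)-H^R(R)=\sum_{j\in R}I^R\big(j;\{i\in R:i\prec j\}\setminus S_j\mid S_j\big).$$

For $j\in J$, let $i$ be the earlier member of such a pair. All of $\mathrm{Pa}_j(G)\cup\{i,j\}$ lies at distance greater than $r/2$ from $R^c$, so $S_j=\mathrm{Pa}_j(G)$. By Lemma 1, (A5) and Lemma D1, the term for $j$ is at least
$$I^R(j;i\mid\mathrm{Pa}_j(G))\ge\delta-O(\xi)\ge\delta/2$$
when $\xi$ is small. The other terms are nonnegative. Thus
$$\sum_{j\in R}H^R(j\mid S_j)\ge H^R(R)+\delta|J|/2. \tag{D.3}$$

For the true DAG, we use that conditioning reduces entropy:
$$\sum_{j\in R}H^R(j\mid\mathrm{Pa}_j^*\cap R)\le\sum_{j\in R}H(j\mid\mathrm{Pa}_j^*)=H([p])-\sum_{j\notin R}H(j\mid\mathrm{Pa}_j^*),$$
$$H(R^c)\le\sum_{j\notin R}H(j\mid\mathrm{Pa}_j^*\setminus R)\le\sum_{j\notin R}H(j\mid\mathrm{Pa}_j^*)+O(|\partial^+R|).$$
Since $H^R(R)=H([p])-H(R^c)$, we obtain
$$\sum_{j\in R}H^R(j\mid\mathrm{Pa}_j^*\cap R)\le H^R(R)+O(m'). \tag{D.4}$$

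**Step 4: the total gain.** Let $e$ be the number of extra edges within $R$. The later endpoint of a missing edge within $R$ belongs to $J$ or to $W\cap\partial_rR$. Therefore
$$|G[R]|-|G^*[R]|\ge e-d(|J|+m').$$
Combining this with (D.3), (D.4) and $\varepsilon_0\le\varepsilon\le\delta/(4d)$ gives
$$U^R(G[R])-U^R(G^*[R])\ge\varepsilon_0(|J|+e)-O(m').$$

Each node of $W\cap R$ belongs to a faulty pair of diameter at most $2r_0$. This pair meets $W\cap\partial_rR$, meets $J$, or is an extra edge within $R$. Balls of radius $2r_0$ have $O(1)$ nodes, so $m=O(|J|+e+m')$. By (D.1), there is a constant $c>0$, independent of $r$ and $\zeta$, such that
$$U(G)-U(G^R)\ge2cm-O(\zeta+\rho^{r/4}+1/r)\,m.$$
Now fix $r$ large and $\zeta$ small, so that the right side is at least $cm$. By (B.2), our event has probability at least $1-1/p$ when $n\ge C\log p$ and $C$ is large.

**Step 5: the path.** Let $Z$ be the union of the sets counted in (D.2). Then $|Z|=O(m)$. Deleting all edges incident to $Z$ from $G$ and from $G^R$ produces DAGs with the same characteristic imset. Indeed, the two imsets already agreed on sets disjoint from $Z$, and both now vanish on non-singleton sets meeting $Z$.

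We can therefore delete these edges from $G$ one at a time, pass to an equivalent DAG, and add edges until we reach $G^R$. This path has $O(m)$ steps and stays in the state space. Each step changes $U$ by $O(1)$.

The path raises $\log\pi$ by at least $c\beta m$. If $\beta\ge C\log p$ with $C$ large, this exceeds $4\log M$ times its length. The same is true of the path in Step 1. Condition 1 thus holds with $\ell=O(k_r)$ and $h=O(\beta k_r)$. Theorem 1 and (B.3) complete the proof. ∎

## E Proof of Proposition 2

Fix a nonempty set $W$. Let $V_x=1+d^x$, which bounds the size of a ball of integer radius $x$.

*Part 1.* Let $w_0$ maximize $\tau$ on $W$, and define
$$\phi(u)=\mathrm{dist}(u,w_0)+\tau(w_0)-\tau(u),\qquad R_x=\{u:\phi(u)\le x\}.$$
In the component of $w_0$, the function $\phi$ does not increase along a true edge, and it changes by at most $2L$. Hence $\partial^+R_x=\emptyset$ and $\partial_rR_x\subseteq R_{x+2Lr}\setminus R_{x-2Lr}$.

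Put $m_i=|W\cap R_{4Lri}|$. On $W$ we have $\phi\ge\mathrm{dist}(\cdot,w_0)$, so $m_0=1$ and $m_i\le(4ALri)^q$ for $i\ge1$. There is thus a first index $i$ with $m_{i+1}\le(1+1/r)m_i$. It satisfies $(1+1/r)^i\le m_i$, whence $i=O(\log2L)$.

For $R=R_{4Lri+2Lr}$, we get
$$|W\cap\partial_rR|\le m_{i+1}-m_i\le|W\cap R|/r,\qquad 1\le|W\cap R|\le m_{i+1}=O\big((L\log2L)^q\big).$$

*Part 2.* For each $\eta>0$, one can delete at most a fraction $\eta$ of the nodes of a planar graph so that all remaining components have $O(\eta^{-2})$ nodes [11]. Let $L$ bound the length of directed paths, and put $x=2r+L$. Apply this fact to the subgraph induced by the nodes within distance $x$ of $W$. We obtain a set $Z$ with $|Z|\le|W|/(2rV_x^2)$ whose removal leaves components of size $O(1)$.

For each component $K$ meeting $W$, let $R_K$ consist of the nodes within distance $r$ of $W\cap K$ and all their descendants. Then $|R_K|=O(1)$ and $\partial^+R_K=\emptyset$.

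A node of $W\cap\partial_rR_K$ lies outside $K$ and within distance $x$ of $W\cap K$. A shortest connecting path must meet $Z$, so the node is within distance $x$ of $Z$. It arises in this way for at most $V_x$ components. Therefore
$$\sum_K|W\cap\partial_rR_K|\le V_x^2|Z|\le\frac{|W|}{2r},\qquad\sum_K|W\cap R_K|\ge|W|-|Z|\ge\frac{|W|}2.$$
Some $R_K$ satisfies Definition 2.

*Part 3.* Take a rooted tree decomposition of width $w$ in which each bag has at most two children. For a bag $t$, let $R_t$ be the set of nodes occurring below $t$ but not in $t$. Every neighbor of $R_t$ outside $R_t$ belongs to $t$. Hence
$$|\partial^+R_t|+|\partial_rR_t|\le2(w+1)V_r.$$

Put $m=2r(w+1)V_r$. If no bag has $|W\cap R_t|\ge m$, then $|W|<m+w+1$, and we take $R=[p]$. Otherwise choose a lowest such bag. It satisfies $m\le|W\cap R_t|\le2(m+w+1)$, so $R=R_t$ works. ∎

## References

1. H. Chang, J. Cai and Q. Zhou. Order-based structure learning without score equivalence. arXiv:2202.05150.
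2. H. Chang and Q. Zhou. Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.
3. D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
4. D. M. Chickering. Optimal structure identification with greedy search. *J. Mach. Learn. Res.*, 2002.
5. S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.
6. M. Dyer, A. Sinclair, E. Vigoda and D. Weitz. Mixing in time and space for lattice spin systems: a combinatorial view. *Random Structures Algorithms*, 2004.
7. M. Grzegorczyk and D. Husmeier. Improving the structure MCMC sampler for Bayesian networks by introducing a new edge reversal move. *Mach. Learn.*, 2008.
8. R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.*, 1988.
9. D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
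10. S. Linusson, P. Restadh and L. Solus. Greedy causal discovery is geometric. arXiv:2103.03771.
11. R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.
12. N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete Comput. Geom.*, 2010.
13. P. Nandy, A. Hauser and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Ann. Statist.*, 2018.
14. D. Nikzad and M. Koivisto. Generalizing Metropolis–Hastings for DAG sampling. arXiv:2610.30291.
15. J. Ramsey, J. Zhang and P. Spirtes. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.
16. G. Raskutti and C. Uhler. Learning directed acyclic graphs based on sparsest permutations. arXiv:1307.0366.
17. R. D. Shachter. Evaluating influence diagrams. *Oper. Res.*, 1986.
18. M. Studený, R. Hemmecke and S. Lindner. Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*, 2010.
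19. C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.
20. S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.*, 2013.
21. T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
22. Y. Yang, M. J. Wainwright and M. I. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.*, 2016.
23. Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.*, 2023. arXiv:2101.04084.
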